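# Simulation of right truncated gamma distributions by beta mixtures of minimal size

Claude

*Autonomous unpublished manuscript*

The gamma distribution with shape $a$ and rate $b$, truncated to $(0,1)$, is an infinite mixture of beta distributions $\mathscr Be(a,k)$. Philippe (1997) simulates it by accept–reject from the first terms of this mixture. For large $b$, about $b$ terms are needed to guarantee a fixed acceptance probability $p$ for every $a$. We determine how far this number can be lowered by choosing the weights and the second parameters freely. For fixed $p$ and $b\to\infty$, the minimum, in the worst case over $a$, is asymptotic to $\kappa(p)b^{1/4}$, where $\kappa(p)$ is given by a variational problem involving a theta function. As $p\to1$, $\kappa(p)\sim0.5857\ldots L^{3/4}$ with $L=-\log(1-p)$. We also find the worst-case minimum, up to absolute constants, for all $b\ge1$ and $p\ge1/2$. If the first beta parameter may vary too, $O(L)$ components suffice for $p\ge1/2$, uniformly in $a$ and $b$.

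*Keywords:* accept–reject algorithm, beta mixture, number of components, lower bound

## 1. Introduction

Truncated gamma distributions arise as conditional distributions in Gibbs samplers for constrained models (Gelfand *et al.*, 1992). They are usually simulated by accept–reject: if the target $f$ and the instrumental density $g$ satisfy $f\le Mg$, a draw from $g$ is accepted with probability $1/M$. When $g$ is a finite mixture, its weights must be recomputed whenever the parameters change, so the number of components matters as well as $M$.

For the right truncated distribution, Philippe (1997) takes for $g$ a mixture of $\mathscr Be(a,1),\dots,\mathscr Be(a,n)$. To reach acceptance probability $p$, she recommends
$$n=\tfrac14\Big(t_p+\sqrt{t_p^2+4b}\Big)^2\sim b,$$
where $t_p$ is the normal quantile. Her optimization concerns only the point at which the series is cut. We know of no earlier lower bound for general mixtures of these distributions.

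In Section 2, we optimize over all mixtures of distributions $\mathscr Be(a,k)$. For fixed $p$ and large $b$, the worst-case number of components drops from $b$ to $\kappa(p)b^{1/4}$, and no further. We also determine its order when $b\ge1$ and $p\ge1/2$ vary together. In Section 3, we show that the dependence on $b$ disappears once the first beta parameter is free. Section 4 compares these results with earlier work. The proofs are given in the Appendix.

Throughout, $c$ and $C$ are positive absolute constants, $\asymp$ denotes equality up to such constants, and $L=-\log(1-p)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 2. Mixtures with a fixed first parameter

After rescaling, the target density is $f(x)\propto x^{a-1}e^{-bx}$ on $(0,1)$, with $a,b>0$. For real $k>-1$, let $h_k$ be the density of $\mathscr Be(a,k+1)$, and put
$$\pi_k(z)=\frac{e^{-z}z^k}{\Gamma(k+1)},\qquad \omega_k\propto\frac{b^k}{\Gamma(a+k+1)},\qquad \sum_{k\in\mathbb N}\omega_k=1,$$
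where $\mathbb N=\{0,1,\dots\}$. Then
$$\omega_kh_k(x)=\pi_k(z)f(x),\qquad z=b(1-x).\tag{1}$$
Summing over $\mathbb N$ gives Philippe's representation $f=\sum\omega_kh_k$. We write $K$ for an integer random variable with distribution $(\omega_k)$. Its mode is $k^*=\lfloor(b-a)_+\rfloor$.

A *combination* of *size* $n$ is a function $R=\sum_{j=1}^nc_j\pi_{k_j}$ with $c_j\ge0$. Its *cost* is $M=\sum c_j\omega_{k_j}$. We call it an *envelope* if $R\ge1$ on $(0,b)$. By (1), envelopes of cost $M$ correspond exactly to mixtures $g$ of the $h_k$ with $f\le Mg$. The associated algorithm is

1. `Generate` $j$ `with probability` $c_j\omega_{k_j}/M$.
2. `Generate` $x\sim\mathscr Be(a,k_j+1)$ `and` $u\sim\mathscr U_{[0,1]}$. $\qquad[A]$
3. `If` $uR(b(1-x))\le1$ `take` $x$; `else go back to Step 1.`

Let $N(a,b,p)$ be the least size of an envelope of cost at most $1/p$, and let
$$N(b,p)=\sup_{a>0}N(a,b,p).$$
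Our constructions use integer indices $k_j$, and our lower bounds allow real ones. The results therefore hold under either convention.

### 2.1. *Construction of envelopes*

For a bounded interval $I\subset[0,\infty)$, put $\ell(I)=\sqrt{\sup I}-\sqrt{\inf I}$. The first two lemmas deal with regions of small probability.

**Lemma 2.1** For $\delta>0$, the sum $\sum_{k\in I\cap\mathbb N}\pi_k$ is dominated on $(0,b)$ by a combination of size at most $2\ell(I)/\delta+2$ and cost at most $e^{2\delta^2}P(K\in I)$.

**Lemma 2.2** Let $2\le A\le\sqrt b$. There is a combination of size at most $Cb^{1/4}A^{-1/2}$ and cost at most $Ce^{-cA^2}$ which is at least 1 at every $z\in(0,b)$ with $|z-k^*|\ge2A\sqrt b$.

The central region is handled by matching derivatives.

**Lemma 2.3** Let $G$ be an entire function with non-negative Taylor coefficients, let $m\ge1$ be an integer, and let $u_0,r>0$. Suppose that, for some real $\xi_0,\xi_1$,
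$$|\log G(u_0e^y)-\xi_0-\xi_1y|\le m\qquad(-r\le y\le r).$$
Let $\tilde G$ be a polynomial with non-negative coefficients whose derivatives of orders $0,\dots,2m-1$ at $u_0$ equal those of $G$. Then $\tilde G\ge(1-e^{-m})G$ on $[u_0e^{-r/8},u_0e^{r/8}]$.

**Lemma 2.4** For every integer $m\ge1$, there is a combination of size at most $C(m+\ell(I)\sqrt m)$ and cost 1 which is at least $1-e^{-m}$ on $I$.

### 2.2. *Lower bounds*

The first bound is suited to acceptance probabilities close to 1.

**Lemma 2.5** Let $R$ be a combination of size at most $n$, and let $V>0$. Then
$$\frac1V\int_V^{2V}|R(v^2)-1|\,dv\ge\frac12\exp\Big(-\frac{2\pi^2n^2}{V^2}\Big).$$
If $2n\ge V^2$, the left side is also at least $(cV^2/n)^{2n}$.

In the variable $2\sqrt z$, the functions $\pi_k$ with $k$ large are nearly Gaussian with unit variance. For fixed $p$, we therefore need the exact solution of a Gaussian problem. For $\rho>0$ and $q=e^{-2\pi^2\rho^2}$, define $\psi$ by
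$$\frac1{\psi(\rho)}=\sum_{j\in\mathbb Z}(-1)^jq^{j^2}=\prod_{j\ge1}(1-q^{2j})(1-q^{2j-1})^2=\frac1\rho\sum_{j\in\mathbb Z}\varphi\Big(\frac{j+1/2}{\rho}\Big),\tag{2}$$
and put $\psi(0)=\infty$. These identities follow from Jacobi's triple product and Poisson summation. The same two formulas give
$$\min_w\frac{\psi(\rho)}\rho\sum_{j\in\mathbb Z}\varphi(w-j/\rho)=1.\tag{3}$$
Thus equally spaced Gaussians, $\rho$ per unit length, dominate the constant 1 with mass $\psi(\rho)$ per unit length. Unequal weights and spacings cannot do better.

**Lemma 2.6** Let $\varphi_T$ be the $T$-periodization of $\varphi$. If a positive measure $\nu$ on $\mathbb R/T\mathbb Z$ consists of at most $n$ atoms and $\nu*\varphi_T\ge1$, then its total mass satisfies $\|\nu\|\ge T\psi(n/T)$.

### 2.3. *The minimal number of components*

For real $\tau$, let $\varphi_\tau(s)=\varphi(s-\tau)/\Phi(\tau)$ on $s>0$. Define
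$$\kappa(p,\tau)=\inf\Big\{\int_0^\infty\frac{\rho(s)}{\sqrt s}\,ds:\ \rho\ge0,\ \int_0^\infty\psi(\rho(s))\varphi_\tau(s)\,ds\le\frac1p\Big\},\tag{4}$$
and $\kappa(p)=\sup_\tau\kappa(p,\tau)$.

**Proposition 2.7** Fix $p\in(0,1)$, and let $b\to\infty$ with $(b-a)/\sqrt b\to\tau$. Then $N(a,b,p)/b^{1/4}$ converges to $\kappa(p,\tau)>0$ if $\tau$ is finite, and to 0 if $\tau=\pm\infty$. Consequently,
$$N(b,p)\sim\kappa(p)\,b^{1/4},\qquad 0<\kappa(p)<\infty.$$

In particular, with $o(b^{1/4})$ components the worst-case acceptance probability tends to zero, however they are chosen. The exponent has a simple interpretation. When $a$ is close to $b$, the index $K$ is spread over about $\sqrt b$ values, and one component can replace about $\sqrt K\approx b^{1/4}$ of its neighbours.

**Proposition 2.8** Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals at the unique parameter $\mu=0.8261\ldots$ for which $\mathbf K=2\mathbf E$. As $p\to1$,
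$$\kappa(p)\sim\frac{2^{9/4}\mathbf E}{3\pi}L^{3/4}=0.5857\ldots L^{3/4}.$$

This constant refers to the iterated limit in which $b\to\infty$ first. The next result has no restriction on the relative sizes of $b$ and $L$.

**Proposition 2.9** For all $b\ge1$ and $1/2\le p<1$,
$$N(b,p)\asymp\begin{cases}b^{1/4}L^{3/4}&\text{if }L\le b,\\[3pt] L/\log(eL/b)&\text{if }L\ge b.\end{cases}$$
The lower bounds hold already for $a=b+1$.

## 3. Mixtures with a free first parameter

For $a$ close to $b$, the distributions $\mathscr Be(a,k)$ that carry the mixture are much narrower than the target. Lowering the first parameter widens them. The expansion in the wider components has coefficients of Charlier type. These need not all be positive, but enough of them are.

**Proposition 3.1** For all $a,b>0$ and $1/2\le p<1$, there is a mixture $g$ of at most $CL$ beta densities, with real parameters, such that $f\le g/p$. Moreover, two beta densities always suffice for acceptance probability $1/23$.

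The constant obtained in the proof is large, and we make no practical claim for it. We do not prove that the order $L$ is optimal in this wider class.

## 4. Comparison with earlier results

The first $n$ terms of Philippe's series give acceptance probability $P(\mathrm{Poisson}(b)<n)/P(K<n)$. For $a=b+1$, the denominator is at least $\omega_0\ge c/\sqrt b$ when $b\ge1$. Her construction therefore does need $(1+o(1))b$ terms for fixed $p$. Table 1 summarizes the comparison.

**Table 1.** *Number of components in the worst case over $a$*

| Instrumental mixture | Number | Range |
|---|---|---|
| Truncated series | $\sim b$ | $p$ fixed, $b\to\infty$ |
| Best mixture of $\mathscr Be(a,\cdot)$ | $\sim\kappa(p)b^{1/4}$ | $p$ fixed, $b\to\infty$ |
| Best mixture of $\mathscr Be(a,\cdot)$ | $\asymp b^{1/4}L^{3/4}$ | $b\ge1$, $\log2\le L\le b$ |
| Best mixture of arbitrary betas | $O(L)$ | all $b$, $p\ge1/2$ |

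Our lower bounds concern the size of mixtures of $\mathscr Be(a,\cdot)$, not the running time of arbitrary generators. Log-concavity already gives generators with uniformly bounded rejection constant (Devroye, 1986; for truncated distributions, Lambardi di San Miniato and Kenne Pagui, 2022). Piecewise exponential envelopes (Gilks and Wild, 1992) reach any $p$, but their rejection probability decreases like $n^{-2}$ in the number of pieces (Hörmann *et al.*, 2004). In Proposition 3.1 the decrease is exponential, uniformly in $(a,b)$.

Several of our tools have precedents. Local moment matching was used for Gaussian mixtures by Zhang (2009) and Ma *et al.* (2024). The latter also derive lower bounds from the rank of moment matrices, and Lemma 2.5 applies that idea to a different matrix. Darrow (2026) obtains sharp constants for exponential and Gaussian sums by adapting the density of nodes to the local accuracy required, as in (4).

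For equal weights, problems like Lemma 2.6 are studied by Hardin *et al.* (2013) and Faulhuber and Steinerberger (2023). Our proof for free weights adapts a translation argument from the theory of optimal periodic quadrature (see Zhensykbaev, 1981).

## Appendix

**Proof of Lemma 2.1.** Let $\beta(k)=\log\int_0^1x^{a-1}(1-x)^k\,dx$. Then, for $k>0$,
$$0<\beta''(k)=\sum_{i\ge1}\{(k+i)^{-2}-(k+a+i)^{-2}\}\le1/k.$$
Let $0\le i<j$ and $k=\theta i+(1-\theta)j$ with $0\le\theta\le1$. The arithmetic–geometric mean inequality gives
$$h_k=e^\Delta h_i^\theta h_j^{1-\theta}\le e^\Delta\{\theta h_i+(1-\theta)h_j\},$$
where
$$\Delta=\theta\beta(i)+(1-\theta)\beta(j)-\beta(k)\le\int_i^j(t-i)\beta''(t)\,dt\le2(\sqrt j-\sqrt i)^2.$$
Cut $I$ into at most $\ell(I)/\delta+1$ intervals with $\ell\le\delta$. In each, apply the inequality with $i$ and $j$ its first and last integers. Multiply by $\omega_k$, sum, and use (1).

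**Proof of Lemma 2.2.** We have $\omega_{k+1}/\omega_k=b/(a+k+1)$. Hence, for $d\in\mathbb N$, both $\omega_{k+d}/\omega_k$ for $k\ge k^*$ and $\omega_{k-d}/\omega_k$ for $d\le k\le k^*$ are at most $\prod_{i<d}(1+i/b)^{-1}$. Summing over $k$ gives
$$P(|K-k^*|\ge d)\le Ce^{-d^2/(10b)}\qquad(0\le d\le4b).\tag{5}$$

Let $d_i=2^iA\sqrt b$, for those $i\ge0$ with $d_i\le2b$. The indices with $d_i\le|k-k^*|<2d_i$ lie in two intervals with $\ell\le\sqrt{d_i}$. Apply Lemma 2.1 to them with $\delta=d_i/(10\sqrt b)$. The size is at most $C\sqrt{b/d_i}$ and the cost at most $Ce^{-cd_i^2/b}$. Both bounds sum over $i$ to the required amounts.

The remaining indices with $|k-k^*|\ge A\sqrt b$ are the integers $k\ge j$, for some $j>k^*+2b$. On $(0,b)$ we have $\sum_{k\ge j}\pi_k\le2\pi_j$, whose cost is at most $Ce^{-cb}\le Ce^{-cA^2}$.

We have now dominated the sum of the $\pi_k$ over $|k-k^*|\ge A\sqrt b$. If $z<b$ and $|z-k^*|\ge2A\sqrt b$, Chebyshev's inequality for $\mathrm{Poisson}(z)$ shows that this sum is at least $1/2$. Doubling the combination completes the proof.

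**Proof of Lemma 2.3.** Put $H(y)=G(u_0e^y)e^{-\xi_0-\xi_1y}$, and define $\tilde H$ likewise. For complex $|y|\le r$, we have $|H(y)|\le H(\operatorname{Re}y)\le e^m$. By Cauchy's estimates, the Taylor polynomial $T$ of $H$ of degree $2m-1$ satisfies
$$|H-T|\le\tfrac87e^m64^{-m}\le e^{-2m}\qquad(|y|\le r/8).$$
The function $\tilde H$ has the same Taylor polynomial. It is a positive sum of real exponentials, so its derivative of order $2m$ is non-negative. Thus $\tilde H\ge T\ge H-e^{-2m}\ge(1-e^{-m})H$ on $[-r/8,r/8]$.

**Proof of Lemma 2.4.** We use Richter's (1957) theorem: the integrals of $d$ functions against a positive measure are reproduced by a positive measure with at most $d$ atoms.

Choose at most $10\ell(I)/\sqrt m+1$ points $z_i\ge m$ such that the sets $|\sqrt z-\sqrt{z_i}|\le\sqrt m/20$ cover $I\cap[m,\infty)$. Impose the following linear conditions on $R=\sum_{k\in\mathbb N}c_k\pi_k$:

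- the cost is 1;
- $c_k=1$ for $k\le8m$;
- $e^zR(z)$ and $e^z$ have the same derivatives of orders $0,\dots,2m-1$ at each $z_i$.

The choice $c_k\equiv1$ satisfies them, so Richter's theorem gives a non-negative solution of the stated size.

For $z\le m$, we have $R(z)\ge P(\mathrm{Poisson}(z)\le8m)\ge1-e^{-m}$. Near $z_i$, apply Lemma 2.3 to $G(z)=e^z$ with $r=\sqrt{m/z_i}\le1$. Its hypothesis holds since $0\le z_i(e^y-1-y)\le m$ for $|y|\le r$. Its conclusion covers the set $|\sqrt z-\sqrt{z_i}|\le\sqrt m/20$.

**Proof of Lemma 2.5.** Denote the left side by $\bar e$. Put $r=2n$, $h=V/r$ and $\zeta_i=V+(i+U)h$ for $0\le i<r$, with $U$ uniform on $[0,1]$. Consider the matrices
$$\Sigma_{ij}=e^{-(\zeta_i-\zeta_j)^2/2},\qquad A_{ij}=\Sigma_{ij}R(\zeta_i\zeta_j).$$
Since $\Sigma_{ij}\pi_k(\zeta_i\zeta_j)$ is a function of $i$ times a function of $j$, the rank of $A$ is at most $n$.

Let $\Pi$ be the orthogonal projection on the kernel of $A$, and let $\lambda$ be the least eigenvalue of $\Sigma$. The entries of $\Pi$ are at most 1 in modulus, so
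$$n\lambda\le\operatorname{tr}\Pi(\Sigma-A)\le\sum_{i,j}\Sigma_{ij}|R(\zeta_i\zeta_j)-1|.$$
Take expectations. On the diagonal $|i-j|=d$, substitute $v=\sqrt{\zeta(\zeta+dh)}$, for which $dv/d\zeta\ge1$. This gives
$$\bar e\ge\frac\lambda{2S},\qquad S=\sum_{|d|<r}e^{-d^2h^2/2}.$$

The Toeplitz matrix $\Sigma$ has symbol
$$\sigma(\theta)=\frac{\sqrt{2\pi}}h\sum_{j\in\mathbb Z}e^{-(\theta+2\pi j)^2/(2h^2)}.$$
Pairing $j$ with $-j$ shows that $\sigma(\theta)\ge e^{-\theta^2/(2h^2)}\sigma(0)$. Since $\sigma(0)\ge S$, we get $\lambda\ge e^{-\pi^2/(2h^2)}S$, which proves the first bound.

Now suppose that $r\ge V^2$. For $y\in\mathbb R^r$, put $y_i'=y_ie^{-(ih)^2/2}$ and $M_k=\sum_iy_i'(ih)^k$. Then $y^\top\Sigma y=\sum_kM_k^2/k!$.

Let $\sum_{k<r}p_{ik}\zeta^k$ be the Lagrange basis polynomial for the node $ih$ among $0,h,\dots,(r-1)h$. Then $y_i'=\sum_kp_{ik}M_k$. On the circle $|\zeta|=\sqrt r$, this polynomial is bounded by
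$$\frac{(2\sqrt r/h)^{r-1}}{i!\,(r-1-i)!}\le\Big(\frac{4e\sqrt r}V\Big)^{r-1}.$$
Since $k!\le r^k$, Parseval's identity gives $\sum_kk!\,p_{ik}^2\le(Cr/V^2)^r$. By Cauchy–Schwarz,
$$y_i^2\le e^{V^2}(Cr/V^2)^r\,y^\top\Sigma y.$$
Hence $\lambda\ge(cV^2/r)^r$. Together with $S\le2r$, this proves the second bound.

**Properties of $\psi$.** The function $-\log(1-e^{-\rho^2})$ is decreasing and convex, because $(e^{\rho^2}-1)/\rho$ increases. By the product in (2), $\psi$ is decreasing and convex, with $\psi(0+)=\infty$ and $\psi(\infty)=1$. Also from (2),
$$\psi(\rho)-1\ge e^{-2\pi^2\rho^2},\qquad \psi(\rho)-1\le Ce^{-2\pi^2\rho^2}\ \ (\rho\ge1),\qquad \psi(\rho)\le Ce^{1/(8\rho^2)}\ \ (\rho\le1).\tag{6}$$

**Proof of Lemma 2.6.** We use the following form of Sturm's theorem for the heat equation on a circle (see Karlin, 1968, Chapter 9; Angenent, 1988). If the positive or the negative part of a non-zero signed measure $\sigma$ consists of at most $r$ atoms, then $\sigma*\varphi_T$ has at most $2r$ zeros, counted with multiplicity. Indeed, the heat flow creates no sign changes, and a zero of order $j$ comes from $j$ simple zeros at slightly earlier times.

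By compactness, there is a measure $\nu$ of least mass. Let $X$ be its support, $r=|X|\le n$, and $F=\nu*\varphi_T$. By (3) and the monotonicity of $\psi$, it suffices to show that $\nu$ is equally spaced with equal weights. We may assume $r\ge2$.

The zeros of $F-1$ are at least double. Applying Sturm's theorem to $\nu$ minus Lebesgue measure, we see that they form a set $Y$ of at most $r$ points.

Apply the multiplier rule of John (1948) to the masses and positions of the atoms. It gives a non-zero positive measure $\nu'$ on $Y$ such that $F^*=\nu'*\varphi_T$ is constant on $X$ and has zero derivative there. The constant is positive, and we normalize it to 1.

Thus $F^*-1$ has at least $2r$ zeros. By Sturm's theorem, $\nu'$ has exactly $r$ atoms, and $F^*-1$ has double zeros on $X$ and no other zeros. In particular, $F^*-1$ does not change sign. The pairs $(\nu,F)$ and $(\nu',F^*)$ therefore play symmetric roles, up to this sign.

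Let $h$ be the smallest gap between consecutive points of $X$ or between consecutive points of $Y$. Suppose first that it occurs in $X$, and put $D=F-F(\cdot+h)$. The measure $\nu$ and its translate share a support point. One part of their difference thus has at most $r-1$ atoms. Hence either $D\equiv0$ or $D$ has at most $2r-2$ zeros.

Consider consecutive points $y<y'$ of $Y$. If $y'-y=h$, then $D$ has a zero of order at least two at $y$. If $y'-y>h$, then $D(y)<0<D(y'-h)$.

If there are $j$ gaps of the second kind, they give $2j$ points at which the sign of $D$ alternates. Each arc between these points contains an odd number of zeros, counted with multiplicity. So $D$ has at least $2j+2(r-j)=2r$ zeros, and $D\equiv0$. Therefore $\nu$ is invariant under translation by its smallest gap, as required.

If the smallest gap occurs in $Y$, the same argument makes $F^*$ periodic with period $h$. Then $X$ also has a gap $h$, and the first case applies.

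**Proof of Proposition 2.7.** Put $B=b^{1/4}$, $w(z)=2\sqrt z$ and $\chi(w)=e^{-w^2/8}$. The symbols $O$ and $o$ refer to $b\to\infty$, with all other choices fixed. Until the last step, $\tau$ is finite.

*Preliminaries.* By (6) and dominated convergence, $\rho(s)=t/(1+s)$ is admissible in (4) for large $t$. So $\kappa(p,\tau)$ is finite. It is a convex function of $1/p$, and hence continuous in $p$. It is positive, because Jensen's inequality bounds $\psi(\int_1^2\rho)$ from above for admissible $\rho$.

Stirling's formula gives $\omega_{s\sqrt b}/\omega_0\to e^{\tau s-s^2/2}$, locally uniformly in $s\ge0$. With (5), this shows that $K/\sqrt b$ converges in distribution to $\varphi_\tau$. It also shows that, locally uniformly in $s>0$,
$$B\sqrt k\,\omega_k\to\gamma(s):=\sqrt s\,\varphi_\tau(s),\qquad k=s\sqrt b.\tag{7}$$
Stirling's formula and the inequality $k\log(k/z)-k+z\ge(\sqrt k-\sqrt z)^2$ give, for $k>0$,
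$$\sqrt k\,\pi_k(z)\le e^{-(w(z)-w(k))^2/4}.\tag{8}$$
Combining (8) with the local normal approximation, we obtain
$$\sqrt k\,\pi_k(z)=\varphi(w(z)-w(k))+o(1)\,\chi(w(z)-w(k))\tag{9}$$
as $k\to\infty$, uniformly in $z>0$.

Fix $\eta>0$ and $0<s_0<s_1$. Partition $[s_0,s_1]$ into finitely many intervals $J$ on which $\max\gamma\le(1+\eta)\min\gamma$. Put $\ell_J=\int_Js^{-1/2}ds$. The interval $W_J=w(\sqrt b\,J)$ has length $T_J=B\ell_J$.

*Lower bound.* Consider a sequence of envelopes of cost at most $1/p$ and size at most $\kappa'B$. Let $n_J$ be the number of indices $k_j$ in $\sqrt b\,J$. Along a subsequence, $n_J/T_J\to\rho_J$ for each $J$. Put
$$\nu_J=\sum_{k_j\in\sqrt bJ}\frac{c_j}{\sqrt{k_j}}\,\delta_{w(k_j)}.$$
By (7), these indices contribute at least $(1-o(1))\|\nu_J\|\min_J\gamma/B$ to the cost. In particular, $\|\nu_J\|=O(B)$.

Let $w(z)\in W_J$ be at distance at least $\sqrt B$ from the ends of $W_J$. By (1) and the convexity of $\beta$, the ratio $\pi_k(z)/\omega_k$ is log-concave in $k>-1$. It has order $B$ at $k=z$. By (7) and (8), it is $O(Be^{-B/4})$ at both ends of $\sqrt b\,J$. The same bound therefore holds for all $k$ outside $\sqrt b\,J$.

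Since the cost is bounded, those indices contribute $o(1)$ to $R(z)$. Hence (9) gives, at all such points,
$$1-o(1)\le\nu_J*\varphi+o(1)\,\nu_J*\chi.$$

Cut $W_J$ into $O(B)$ equal intervals of length at most 1. The suprema of $\nu_J*\chi$ over these intervals add up to $O(B)$. Thus $\nu_J*\varphi\ge1-o(1)$ on all but $o(B)$ of them.

Add an atom of mass $1/\varphi(1)$ in each exceptional interval, and wrap the measure on a circle of length $T_J$. Lemma 2.6 yields
$$\liminf\|\nu_J\|/T_J\ge\psi(\rho_J).$$
The step function $\rho$ with values $\rho_J$ therefore satisfies
$$\int_{s_0}^{s_1}\rho\,s^{-1/2}ds\le\kappa',\qquad\int_{s_0}^{s_1}\psi(\rho)\varphi_\tau\,ds\le\frac{1+\eta}p.$$
Extend it by $1/(1+s)$ outside $[s_0,s_1]$. By (6), the added integrals vanish as $s_0\to0$ and $s_1\to\infty$. Letting $\eta\to0$ and using continuity in $p$, we get $\kappa'\ge\kappa(p,\tau)$.

*Upper bound.* By continuity, we may choose $\rho$ nearly optimal in (4), with strict inequality in the constraint. Let $\rho_J=\ell_J^{-1}\int_J\rho\,s^{-1/2}ds$.

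Place a lattice of spacing $1/\rho_J$ on $W_J$, extended by $\sqrt B$ at both ends. Move each point to $w(k)$ for the nearest integer $k$, a displacement of $O(1/B)$. Give $\pi_k$ the coefficient
$$c_k=(1+\eta)\sqrt k\,\psi(\rho_J)/\rho_J.$$
By (3) and (9), this combination is at least 1 on $\sqrt b\,J$ for large $b$. Its size is $B\int_J\rho\,s^{-1/2}ds+o(B)$. By (7) and Jensen's inequality, its cost is at most
$$(1+\eta)\psi(\rho_J)\,\ell_J\max_J\gamma+o(1)\le(1+\eta)^2\int_J\psi(\rho)\varphi_\tau\,ds+o(1).$$

For $z\le s_0\sqrt b$, use twice the combination of Lemma 2.1, with $I=[0,2s_0\sqrt b]$ and $\delta=1$. It is at least 1 there by Markov's inequality. For $z\ge s_1\sqrt b$, use Lemma 2.2, taking $s_1=\tau_++2A+1$.

These two additions have size at most $C(\sqrt{s_0}+A^{-1/2})B+2$ and cost at most $CP(K\le2s_0\sqrt b)+Ce^{-cA^2}$. Taking $s_0$ and $\eta$ small and $A$ large proves the upper bound.

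*Infinite $\tau$.* Fix $m$ with $(1-e^{-m})^{-1}<1/p$, and fix $A$ large. Lemma 2.2 covers $|z-k^*|\ge2A\sqrt b$.

If $\tau=+\infty$, the remaining interval has $\ell\le4A\sqrt{b/k^*}=o(B)$. Lemma 2.4, after division by $1-e^{-m}$, covers it with size $o(B)$.

If $\tau=-\infty$, then $k^*=0$, and $K/\sqrt b\to0$ in probability because $\omega_{k+1}/\omega_k\le b/a$. Cover $[0,2\eta\sqrt b]$ by Lemma 2.4 in the same way. Cover $[2\eta\sqrt b,2A\sqrt b]$ by twice the combination of Lemma 2.1, with $I=[\eta\sqrt b,4A\sqrt b]$ and $\delta=A$. This last combination has cost $o(1)$.

In both cases, the total cost is at most $1/p$ for large $b$, and the size is at most $C(\sqrt{m\eta}+A^{-1/2})B+o(B)$. Since $\eta$ and $A$ are arbitrary, $N(a,b,p)=o(B)$.

Every sequence $(b-a)/\sqrt b$ has a subsequence converging in $[-\infty,\infty]$, so $N(b,p)/B\to\kappa(p)$. The function $\kappa(p)$ is non-decreasing, and the next proof shows that it is finite.

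**Proof of Proposition 2.8.** For $\Lambda>0$ and $\tau\ge0$, put
$$\rho_\Lambda(s)=\frac{\{\Lambda-(s-\tau)^2/2\}_+^{1/2}}{\pi\sqrt2},\qquad \mathcal I(\theta)=\int_0^\infty\frac{\{1-(t-\theta)^2\}_+^{1/2}}{\sqrt t}\,dt.$$
Then
$$\int_0^\infty\rho_\Lambda s^{-1/2}ds=2^{-1/4}\pi^{-1}\Lambda^{3/4}\,\mathcal I(\tau/\sqrt{2\Lambda}).\tag{10}$$
We shall use the fact that $\int_Es^{-1/2}ds\le2\sqrt{|E|}$ for every measurable $E\subset(0,\infty)$.

Take $\Lambda=(1-\eta)L$, and let $\rho$ be admissible. Then $\int(\psi(\rho)-1)\varphi_\tau\le2e^{-L}$. By (6), the integrand is at least $ce^{-\Lambda}$ wherever $\rho<\rho_\Lambda$. This set thus has measure at most $Ce^{-\eta L}$. Hence $\kappa(p,\tau)$ is at least (10) minus $C\sqrt L\,e^{-\eta L/2}$.

Conversely, take $\Lambda=(1+\eta)L$ and
$$\rho=\rho_\Lambda+\frac1{1+d(s)},\qquad d(s)=(|s-\tau|-\sqrt{2\Lambda})_+.$$
By (6), $\int(\psi(\rho)-1)\varphi_\tau\le C\sqrt\Lambda\,e^{-\Lambda}$. So $\rho$ is admissible for large $L$, uniformly in $\tau\ge0$. Integration over level sets shows that the second term of $\rho$ adds at most $CL^{1/4}$ to (10).

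The function built for $\tau=0$ is non-increasing. It is therefore also admissible for $\tau<0$, where $\varphi_\tau$ is stochastically smaller than $\varphi_0$. We conclude that
$$\kappa(p)\sim2^{-1/4}\pi^{-1}L^{3/4}\max_{\theta\ge0}\mathcal I(\theta).$$

The function $\mathcal I$ decreases for $\theta\ge1$. For $0\le\theta<1$, put $\mu=(1+\theta)/2$ and $t=2\mu\cos^2\phi$. With $\mathbf K$ and $\mathbf E$ taken at parameter $\mu$,
$$\mathcal I=4\sqrt2\,\mu\int_0^{\pi/2}\sin^2\phi\,\sqrt{1-\mu\sin^2\phi}\,d\phi=\frac{4\sqrt2}3\{(2\mu-1)\mathbf E+(1-\mu)\mathbf K\}.$$
Its derivative in $\mu$ is $2\sqrt2\,(2\mathbf E-\mathbf K)$, which decreases and changes sign. The maximum is thus $4\sqrt2\,\mathbf E/3$, attained where $\mathbf K=2\mathbf E$.

**Proof of Proposition 2.9.** *Upper bounds.* Let $C_0$ be a large absolute constant, and suppose first that $L\le b/C_0^2$. Apply Lemma 2.2 with $A=C_0\sqrt L$. Cover the remaining interval, for which $\ell\le2\sqrt A\,b^{1/4}$, by Lemma 2.4 with $m=\lceil L\rceil+2$. The resulting envelope has cost at most
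$$(1-e^{-m})^{-1}+Ce^{-cA^2}\le1+e^{-L}\le1/p.$$
Its size is at most $C(L+b^{1/4}L^{3/4})\le Cb^{1/4}L^{3/4}$.

For $L\ge b$, use Philippe's truncation with $n=\lceil e^2L/\log(eL/b)\rceil$. Then $n/(eb)\ge\sqrt{eL/b}$, so
$$P(\mathrm{Poisson}(b)\ge n)\le(eb/n)^n\le e^{-L}.$$
The range $b/C_0^2<L<b$ follows by monotonicity in $p$.

*Lower bounds.* Take $a=b+1$. Proposition 2.7 with $\tau=0$ gives $N(a,b,1/2)\ge cb^{1/4}$ for all $b\ge1$. We may therefore assume that $L$ exceeds a large absolute constant.

For $X\sim f$, the density of $Z=b(1-X)$ is proportional to $e^z(1-z/b)^b$. It is at least $e^{-z^2/b}/(2\sqrt b)$ on $[0,b/2]$. An envelope of size $n$ and cost at most $1/p$ satisfies $E|R(Z)-1|\le2e^{-L}$. With $V^4=b\min(L,b)/64$, it follows that
$$\frac1V\int_V^{2V}|R(v^2)-1|\,dv\le16e^{-3L/4}.$$
The first bound of Lemma 2.5 gives $n\ge cV\sqrt L$. This is the assertion for $L\le b$, and it gives $n\ge cb$ for $L\ge b$.

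In the latter case, apply the second bound with $n'=\max(n,\lceil b\rceil)\le Cn$. It gives $n'\log(Cn'/b)\ge cL$. Whether $n'\le L$ or $n'>L$, we obtain $n'\ge cL/\log(eL/b)$.

**Proof of Proposition 3.1.** Put
$$x_0=\min(1,a/b),\qquad F(x)=(x/x_0)^ae^{-b(x-x_0)},\qquad\|G\|=\int_0^1G(x)\,\frac{dx}x.$$
Call *term* a non-negative multiple of $x^\alpha(1-x)^k$ with $\alpha>0$ and $k\ge0$. We must dominate $F$ by a sum of $O(L)$ terms with norm at most $\|F\|/p$.

In the variable $t=-\log x$, the norm is the Lebesgue integral on $(0,\infty)$, and $F$ and all terms are log-concave. The maximum of $F$ is 1, attained at $t_0=-\log x_0$. Log-concavity gives $\|F^r\|\le\|F\|/r$ for $0<r\le1$.

*Step 1: two terms.* Let $t_1>t_0$ be the point where $F=1/e$. If $t_1\ge2t_0$, then $F$ is dominated by the term $\exp\{(t_1-t)/(t_1-t_0)\}$. Its norm is at most $e^2(t_1-t_0)\le e^3\|F\|$.

Otherwise $x_0=a/b<1$ and $F(x_0^2)\le1/e$. Put
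$$H(x)=\Big(\frac x{x_0}\Big)^{sx_0}\Big(\frac{1-x}{1-x_0}\Big)^{s(1-x_0)},\qquad s=\frac{b(1-x_0)}2.$$
Then
$$(\log H)'=\frac{1-x_0}{2(1-x)}(\log F)'.$$
Hence $H\ge F$ for $x\le x_1=(1+x_0)/2$, and $H\le F^{1/4}$ for $x\ge x_0^2$. By log-concavity, $H$ is multiplied by at most $e^{-1/4}$ when $t\ge t_0$ increases by $t_0$. Therefore
$$\|H\|\le\frac{4\|F\|}{1-e^{-1/4}}\le19\|F\|.$$
For $x\ge x_1$, use the term $F(x_1)(x/x_1)^{1/(1-x_0)}$. Its norm is at most $4F(x_1)(x_1-x_0)\le4\|F\|$. In all cases, two terms of total norm at most $23\|F\|$ dominate $F$.

*Step 2: the tails.* Let $m=\lceil L\rceil+4$ and $\varepsilon=e^{-m}$. Where $F\le\varepsilon^2$, we have $F\le\varepsilon F^{1/2}$. The function $F^{1/2}$ corresponds to the parameters $(a/2,b/2)$. By Step 1, two terms of total norm at most $46\varepsilon\|F\|$ dominate $F$ on this set.

Put $u=1-x$, $u_0=1-x_0$, $\sigma=2\sqrt{m/b}$ and $u_1=u_0+\sigma$. Since $F(x)\le e^{-b(x-x_0)^2/2}$, the remaining set lies in
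$$I=\{u\in[0,1]:|u-u_0|\le\sigma\}.$$
It suffices to find $O(m)$ terms, of total norm at most $(1+2\varepsilon)\|F\|$, whose sum is at least $(1-\varepsilon)^2F$ on $I$. Indeed,
$$(1+2\varepsilon)(1-\varepsilon)^{-2}+46\varepsilon\le1+51\varepsilon\le1/p.$$
If $u_1\ge10^{-4}$, then $\ell(bI)\le400\sqrt m$, and Lemma 2.4 provides these terms. Assume from now on that $u_1<10^{-4}$.

*Step 3: a positive expansion.* Put
$$\lambda=10^4bu_1<b,\qquad\alpha=a-b+\lambda\ge\lambda/2,\qquad Q=\lambda^2/b\ge10^8m.$$
Then $F=F_0x^\alpha E(u)$ for a constant $F_0$, where
$$E(u)=e^{bu}(1-u)^{b-\lambda}=\sum_ke_ku^k.$$
The equation $(1-u)E'=(\lambda-bu)E$ gives
$$(k+1)e_{k+1}=(\lambda+k)e_k-be_{k-1},\qquad e_{-1}=0,\quad e_0=1.$$
By induction, $(k+1)e_{k+1}\ge\lambda e_k/2>0$ for $k\le Q/4$. Indeed, the inequality at $k-1$ gives $be_{k-1}\le2bke_k/\lambda\le\lambda e_k/2$.

For $|u|\le1/2$, we have $|\log E(u)-\lambda u|\le b|u|^2$. Let $P_d$ be the Taylor polynomial of $E$ of degree $d$. Cauchy's estimates on the circle of radius $eu$ give
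$$E(u)\ge1,\qquad|E(u)-P_d(u)|\le2e^{6\lambda u-d-1}\qquad(0\le u\le\lambda/(6b)).$$
Take $d=\lfloor Q/200\rfloor$ and $u_2=\lambda/(30b)$. Then
$$|P_d-E|\le\varepsilon E\ \text{ on }[0,2u_1],\qquad P_d\le P_{\lfloor Q/4\rfloor}\le(1+\varepsilon)E\ \text{ on }[0,u_2].$$

Let $x_2=1-u_2$ and $t_2=-\log x_2$. For $u\ge u_2$, we have $P_d(u)\le P_d(u_2)(u/u_2)^d$ and $u-u_2\le t-t_2$. Also $d/u_2\le0.15\lambda$. Hence
$$F_0x^\alpha P_d(u)\le2F(x_2)e^{-0.35\lambda(t-t_2)},$$
and this region contributes at most $6F(x_2)/\lambda$ to the norm.

On the other hand, for $u\in[u_1,2u_1]$,
$$F(x)\ge F(x_2)e^{b(u_2-2u_1)^2/2}\ge F(x_2)e^{Q/2000}.$$
So $\|F\|\ge u_1e^{Q/2000}F(x_2)$. Since $\lambda u_1\ge1$, the above contribution is at most $\varepsilon\|F\|$.

Thus $F_0x^\alpha P_d$ is a sum of $d+1$ terms. Its norm is at most $(1+2\varepsilon)\|F\|$, and it is at least $(1-\varepsilon)F$ on $I$.

*Step 4: reducing the number of terms.* If $u_0\le40\sigma$, then $d\le Cm$ and the proof is complete. Otherwise put $r=16\sigma/u_0\le0.4$. Then $I\subset[u_0e^{-r/8},u_0e^{r/8}]$ and $u_0e^r\le2u_1$.

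For $|y|\le r$, the second derivative of $\log E(u_0e^y)$ is bounded in modulus by $C\lambda u_1\le Cbu_0^2$. So $\log P_d(u_0e^y)$ differs from an affine function by at most $Cbu_0^2r^2+\log2\le Cm$. The hypothesis of Lemma 2.3 therefore holds for $P_d$, with an integer $m'$ between $m$ and $Cm$.

Richter's theorem gives a polynomial $\tilde P$ with at most $2m'+1$ non-zero coefficients, all positive. It has the same derivatives as $P_d$ at $u_0$ up to order $2m'-1$, and $\|x^\alpha\tilde P\|=\|x^\alpha P_d\|$. By Lemma 2.3, $\tilde P\ge(1-\varepsilon)P_d$ on $I$. The terms of $F_0x^\alpha\tilde P$ are those required in Step 2.
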